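# An approximation scheme for the distortion of a clustering coreset in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two weighted point sets in $\mathbb R^d$, by how large a factor can their $k$-median or $k$-means costs differ on a common set of $k$ centers? For fixed $d\ge 2$ we give a Las Vegas algorithm that computes this factor within $1+\varepsilon$, for all $k$ at once, and finds center sets that witness it. On $n$ points with integer coordinates in $[0,\Delta]$ and integer weights at most $W$, its expected running time is $2^{O((\log(1/\varepsilon)/\varepsilon)^{d-1})}\,n\log^{O(1)}(nW\Delta)$. Thus a proposed coreset can be certified, up to the factor $1+\varepsilon$, without time exponential in $k$. More generally, for any fixed number of clustering objectives on given candidate centers, we compute in the same time a short list of center sets such that every center set is matched, within $1+\varepsilon$ in each objective, by a listed set that is no larger. The main tool is a structure theorem for a dissection that adapts to the clients alone and estimates the cost of every center set from both sides.

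**Keywords:** approximation schemes, $k$-median, $k$-means, coresets, Euclidean space, approximate counting.

## 1 Introduction

Let $P\subset\mathbb R^d$ be a finite set of points with weights $w(v)$, and let $F$ be a nonempty finite set of *facilities* (centers). The *cost* of $F$ on $P$ is
$$\mathrm{cost}_P(F)=\sum_{v\in P}w(v)\,\mathrm{dist}(v,F)^z .$$
Minimizing it subject to $|F|\le k$ is the *$k$-median* problem when $z=1$ and the *$k$-means* problem when $z=2$. An approximation scheme for these problems reports one value of the cost function, its minimum. Yet the structure theorem behind the scheme of Kolliopoulos and Rao [13] is a statement about an arbitrary facility set, good or bad. This suggests a question. *Can a dissection with a constant number of portals reveal all the values that clustering costs take?*

The question matters most when two costs are considered together. For weighted sets $P$ and $Q$, let $R_k(P,Q)\in[0,\infty]$ be the infimum of the numbers $R$ such that
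$$\mathrm{cost}_P(F)\le R\cdot \mathrm{cost}_Q(F)\qquad\text{for all }F\subset\mathbb R^d,\ 1\le|F|\le k .$$
The *distortion* between $P$ and $Q$ is $\max\{R_k(P,Q),R_k(Q,P)\}$. The set $Q$ is a *coreset* for $P$ when the distortion is close to 1. We answer the question affirmatively in fixed dimension, and obtain an approximation scheme for the distortion.

### 1.1 Previous Work

Building on Arora's randomly shifted dissection [1], Arora, Raghavan and Rao [2] gave a polynomial-time approximation scheme for $k$-median in the plane. Kolliopoulos and Rao [13] reduced the number of portals per box to $O((\log(1/\varepsilon)/\varepsilon)^{d-1})$ and obtained nearly linear time in every fixed dimension. Their dissection adapts to the facility set, and their dynamic program guesses it. Their theorem concerns $z=1$ and provides an overestimate of the cost.

For $k$-means with unrestricted $k$, the first approximation schemes used local search [6, 7]. Cohen-Addad, Feldmann and Saulpic [4] reached nearly linear time. Cohen-Addad, Karthik C. S., Saulpic and Schwiegelshohn [5] then matched the portal count of [13]. These two algorithms start from a constant-factor solution, and their analysis adds some of its facilities to the optimum and removes others. That is harmless when one cost is minimized. It is not harmless for us: a set that nearly attains $R_k(P,Q)$ may leave a region empty on purpose, and one added facility can destroy its cost on $P$.

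Coresets for these problems go back to Har-Peled and Mazumdar [10]. Schwiegelshohn and Sheikh-Omar [17] studied how to evaluate a given coreset and showed that checking the coreset property is co-NP-hard in general. They and Henzinger, Saulpic and Sidl [11] measure distortion on heuristically chosen center sets, which gives only a lower bound. We know of no earlier $(1+\varepsilon)$-approximation of the distortion, even in the plane, other than enumerating discretized center sets in time exponential in $k$.

### 1.2 Results and Techniques

**Results.** The dimension $d\ge2$ and the exponents $z$, which are positive integers, are fixed throughout. The input has $n$ points, with integer coordinates in $[0,\Delta]$ and integer weights at most $W$. Put $L=\log_2(nW\Delta)$, and let $K_\varepsilon$ stand for a factor
$$2^{O\left((\log(1/\varepsilon)/\varepsilon)^{d-1}\right)} .$$

Our main result (Theorem 3) concerns a fixed number $t$ of objectives, each with its own weights and exponent, and facilities chosen among specified input points. In expected time $K_\varepsilon\, nL^{O(1)}$ we compute a list of $O((L/\varepsilon)^t)$ facility sets. For every facility set $F$, some listed set has at most $|F|$ facilities and agrees with $F$ within a factor $1+\varepsilon$, in both directions, in all $t$ costs. An approximate Pareto set [16] would only have to dominate $F$; our list also represents expensive solutions.

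The time is nearly linear when $W$ and $\Delta$ are polynomial in $n$. For such inputs the case $t=1$ recovers the approximation schemes of [13] and [5], with the same number of portals and a larger polylogarithmic factor. There are three further consequences.

1. In expected time $K_\varepsilon\, nL^{O(1)}$ we approximate $R_k(P,Q)$ within $1+\varepsilon$, for all $k$, with centers ranging over all of $\mathbb R^d$ (Theorem 4). The answer is always correct; randomness affects only the running time. For a coreset, this determines the error parameter up to an additive $O(\varepsilon)$.
2. If a given subset of $P$ admits weights with distortion at most $\Gamma\le2$, we find weights with distortion at most $(1+\varepsilon)\Gamma$ in expected time $K_\varepsilon(nL)^{O(1)}$ (Theorem 5).
3. Within the latter time bound we can sample uniformly from, and approximately count, the $k$-sets of candidates whose costs lie in prescribed intervals. Sets that miss the intervals by at most a factor $1+\varepsilon$ may be included (Theorem 6).

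**Techniques.** We split the cost of a client into *bands*, one for each range of distances $[2^j,2^{j+1}]$. Usually the neighborhood of radius $2^{j+1}$ around the client is not split by a very long cut, and the band can be read accurately from the portals. With small probability it is badly cut, in the terminology of [4]. We cannot then simply charge the whole band, because the client's nearest facility may be much closer than $2^j$.

Instead the client consults a *hub*, a nearby point around which much weight is concentrated. If a facility is close to the hub, the client's band is zero. If none is, the weight around the hub pays a comparable cost, to which we charge the client's band. Replacing a badly cut client by a nearby point is an idea of [4], where the point is a facility of an approximate solution. Our hubs are chosen scale by scale from the weights alone, by a greedy rule in the spirit of Mettu and Plaxton [14].

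**Adapting to the clients.** The argument requires that the neighborhood of a hub is *never* badly cut. We therefore contract balls around the hubs, from small scales to large ones, before applying the grid. Nesting balls across scales in this way is familiar from Christ's cubes [3] and from LP rounding [9]. The resulting cuts are no longer straight. With random radii, however, the probability of cutting a small set still decays as a power of its size, and this suffices.

Finally, any one dissection may be inaccurate for some facility sets, and a maximization would seek out exactly those. We therefore compute an error bound along with each estimate, and discard the solutions whose bound is large. A few dissections suffice for every facility set to survive in one of them.

Section 2 fixes notation. Section 3 proves the Structure Theorem, and Section 4 makes it hold for all facility sets simultaneously. Section 5 gives the dynamic program and its applications.

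## 2 Preliminaries

Fix integers $d\ge2$, $t\ge1$ and $z_1,\dots,z_t\ge1$. Hidden constants, including those in exponents, may depend on them. An *instance* consists of a set $N\subseteq\{0,\dots,\Delta\}^d$ of $n$ points, where $\Delta\ge2$, a set $V\subseteq N$ of *candidates*, and weight functions $w_1,\dots,w_t:N\to\{0,\dots,W\}$. A *facility set* is a nonempty $F\subseteq V$. Its cost in objective $a$ is
$$\mathrm{cost}_a(F)=\sum_{v\in N}w_a(v)\,\mathrm{dist}(v,F)^{z_a}.$$
Weights may vanish, so candidates need not be clients. We write $[\mathcal E]$ for the indicator of a condition $\mathcal E$.

Running times count operations on real numbers, including square roots, rounding and drawing a uniform random number. The accuracy satisfies $0<\varepsilon\le1/2$. In proofs we assume that $\varepsilon$ is below a suitable constant and establish factors $1+O(\varepsilon)$; rescaling $\varepsilon$ gives the stated results.

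Put
$$\beta=2+2\sqrt d,\qquad \kappa=4d+4\beta+6,\qquad J=\lceil\log_2(\sqrt d\,\Delta)\rceil .$$
Every nonzero distance in $N$ lies in $[1,2^J]$. The number of portals is governed by a power of two $m\ge4\kappa$, to be chosen in Section 4.

## 3 The Structure Theorem

The dissection is built by three processes, none of which refers to a facility set. A *scale* is an integer $i$ with $i_0\le i\le J$, where $i_0=-\lceil\log_8(16\kappa)\rceil-t$. Put $\rho_i=8^i$. Scale $i$ *belongs to* the objective $a$ with $a\equiv i\pmod t$.

**Choose-Hubs:**
*Input:* a scale $i$, belonging to objective $a$.
*Process:* Tile space by half-open cubes of diameter $\rho_i/3$. Pick a representative point of $N$ in every tile that meets $N$, and scan these tiles in order of nonincreasing $w_a$-weight. If an existing hub is within distance $5\rho_i$ of the representative, assign the tile to that hub. Otherwise make the representative a hub and assign the tile to it.
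*Output:* the set $Z_i$ of hubs, and the map $c_i:N\to Z_i$ sending each point to the hub of its tile.

Distinct hubs of $Z_i$ are more than $5\rho_i$ apart, and $|v-c_i(v)|\le6\rho_i$.

**Lemma 1** *There is a constant $\gamma=\gamma(d)$ such that, if scale $i$ belongs to objective $a$, then for every facility set $F$*
$$w_a\{v:\mathrm{dist}(c_i(v),F)>\tfrac23\rho_i\}\ \le\ \gamma\; w_a\{v:\mathrm{dist}(v,F)>\tfrac13\rho_i\}.$$

**Proof:** The tiles assigned to a hub $c$ lie within distance $6\rho_i$ of it, so their number is at most a constant $\gamma$. None is heavier than the tile containing $c$. If $\mathrm{dist}(c,F)>\frac23\rho_i$, then every point of that tile is farther than $\frac13\rho_i$ from $F$. Sum over these hubs, which lie in distinct tiles. □

**Contract:**
*Input:* the hubs of all scales.
*Process:* Independently for each scale, draw $\tau_i$ uniformly from $[\rho_i,2\rho_i]$. Let $\pi_i:N\to N$ move every point within distance $\tau_i$ of a hub of $Z_i$ onto that hub, and fix the other points.
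*Output:* the maps $\Pi_i=\pi_i\circ\dots\circ\pi_{i_0}$. For $i<i_0$, $\Pi_i$ is the identity.

**Lemma 2** *(a) $|\Pi_i(x)-x|\le\frac{16}7\rho_i<3\rho_i$ for all $x\in N$.*

*(b) If $c\in Z_i$ and $|x-c|\le\frac23\rho_i$, then $\Pi_{i'}(x)=\Pi_{i'}(c)$ for every scale $i'\ge i$.*

*(c) If $r\geq 1$ and a fixed set $S\subseteq N$ has diameter at most $r$, then*
$$\mathbb E\,[\mathrm{diam}\,\Pi_i(S)]\le35\,r\max\{1,\rho_i/r\}^{4/5}.$$

**Proof:** Part (a) follows by summing the displacements $2\rho_i+2\rho_{i-1}+\cdots$. In part (b), $\Pi_{i-1}(x)$ is within $(\frac23+\frac27)\rho_i<\tau_i$ of $c$, so $\Pi_i(x)=c$. The same holds for $x=c$.

For (c), we first show that a fixed set $S'$ of diameter $\sigma$ satisfies $\mathbb E[\mathrm{diam}\,\pi_i(S')]\le5\sigma$. If $\sigma>\rho_i$, the image has diameter at most $\sigma+4\rho_i\le5\sigma$. Otherwise at most one hub $c$ is within $2\rho_i$ of $S'$. The set is then left unchanged or collapsed to a point, unless $\tau_i$ falls between the least and the greatest distance from $c$ to a point of $S'$. This has probability at most $\sigma/\rho_i$ and increases the diameter by at most $2\rho_i$. The expectation is therefore at most $3\sigma$.

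Let $i^*$ be the largest integer with $\rho_{i^*}\le r$. For $i\le i^*$, part (a) gives $\mathrm{diam}\,\Pi_i(S)\le7r$. For $i>i^*$, independence of the radii bounds the expectation by $7r\cdot5^{i-i^*}$. Since $8^{i-i^*-1}<\rho_i/r$ and $5<8^{4/5}$, the claim follows. □

The dissection has *levels* $\ell=0,\dots,H$, where $H=J+\log_2m$. The sidelength and the portal spacing at level $\ell$ are
$$s_\ell=2^\ell/m,\qquad \eta_\ell=2^\ell/m^2 .$$
For $x\in N$ let $x^{(\ell)}=\Pi_i(x)$, where $i$ is the largest integer with $3\rho_i\le\eta_\ell$. By Lemma 2(a), $|x^{(\ell)}-x|\le\eta_\ell$.

**Dissect:**
*Input:* the points $x^{(\ell)}$.
*Process:* Draw $\alpha$ uniformly from $[0,s_H)^d$, independently of the radii. The grid of level $\ell$ consists of the half-open cubes of side $s_\ell$ with corners in $\alpha+s_\ell\mathbb Z^d$. Put $x,y\in N$ in the same *cell* of level $\ell$ if, for every $\ell'\in\{\ell,\dots,H\}$, the points $x^{(\ell')}$ and $y^{(\ell')}$ lie in the same cube of level $\ell'$.
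*Output:* the tree of cells, with $N$ added as a root above level $H$.

The *box* $B_C$ of a cell $C$ of level $\ell$ is the closure of the cube containing the points $x^{(\ell)}$, $x\in C$. Different cells may have the same box, but siblings do not. The *portals* of $C$ are the $O(m^{d-1})$ points of $\alpha+\eta_\ell\mathbb Z^d$ on the boundary of $B_C$. The root has no portals.

A cell of level $\ell$ lies within distance $\eta_\ell$ of its box. Hence each of its points is within $2ds_\ell$ of each of its portals. Cells of level 0 have diameter less than 1, so they are single points. Since $\eta_\ell+\eta_{\ell-1}<s_{\ell-1}$ and $s_H>\Delta$, every node has at most $4^d$ children. The grids are nested, so a portal of level at least $\ell$ is never interior to a box of level $\ell$.

**Fact 1** *Let $x$ lie in a cell $C$ of level $\ell$, and let $q\in\mathbb R^d$ be outside the interior of $B_C$. Then some portal $p$ of $C$ satisfies $|x-p|+|p-q|\le|x-q|+\beta\eta_\ell$.*

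Indeed, the segment from $x^{(\ell)}$ to $q$ meets the boundary of $B_C$ within distance $\sqrt d\,\eta_\ell$ of a portal. Deflecting it through this portal costs at most $2\sqrt d\,\eta_\ell$, and exchanging $x^{(\ell)}$ for $x$ on both sides costs at most $2\eta_\ell$.

For nonempty $S\subseteq N$, let $\eta(S)$ be the portal spacing at the highest level where $S$ meets more than one cell. Put $\eta(S)=0$ if $|S|=1$. This quantity is monotone under inclusion.

**Lemma 3** *If $r\ge 1$ and a fixed set $S\subseteq N$ has diameter at most $r$, then $\mathbb E[\min\{1,\eta(S)/r\}]=O(\log m/m)$.*

**Proof:** Put $x_\ell=\eta_\ell/r$. If $\eta(S)=\eta_\ell$, then the set $S^{(\ell)}=\{u^{(\ell)}:u\in S\}$ meets two cubes of level $\ell$. Given the radii, this has probability at most $d\cdot\mathrm{diam}(S^{(\ell)})/s_\ell$. By Lemma 2(c),
$$\Pr[\eta(S)=\eta_\ell]\le\frac{35d}{m}\cdot\frac{\max\{1,x_\ell\}^{4/5}}{x_\ell}.$$
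The levels with $x_\ell<1/m$ together contribute at most $1/m$ to the expectation. Each of the $O(\log m)$ levels with $1/m\le x_\ell\le1$ contributes at most $35d/m$. The remaining levels contribute at most $(35d/m)\sum_{x_\ell>1}x_\ell^{-1/5}=O(1/m)$. □

We now describe how a facility set $F$ is seen from the portals, using a variant of the *inside* and *closest* functions of [2, 13]. Let $\lceil y\rceil_\ell$ be the least multiple of $\eta_\ell$ that is at least $y$, provided this multiple is at most $2^{\ell+2}$. Otherwise let $\lceil y\rceil_\ell=\infty$.

For a leaf $C=\{x\}$ and a portal $p$ of $C$, put $\mathrm{in}_C(p)=\lceil|x-p|\rceil_0$ if $x\in F$, and $\mathrm{in}_C(p)=\infty$ otherwise. For a cell of level $\ell\ge1$, put
$$\mathrm{in}_C(p)=\Big\lceil\min_{C',\,q}\big(\mathrm{in}_{C'}(q)+|q-p|\big)\Big\rceil_\ell ,\tag{1}$$
where $C'$ ranges over the children of $C$ and $q$ over the portals of $C'$. Going down the tree, for a cell $C$ of level $\ell$ with parent $C^+$, put
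$$\mathrm{near}_C(p)=\Big\lceil\min_{g,\,q}\big(g(q)+|q-p|\big)\Big\rceil_\ell .\tag{2}$$
Here $g$ is either $\mathrm{near}_{C^+}$ or $\mathrm{in}_{C'}$ for a child $C'$ of $C^+$, possibly $C$ itself, and $q$ ranges over the domain of $g$. Both vectors of the root are empty.

The pair $(\mathrm{in}_C,\mathrm{near}_C)$ is the *state* of $C$. If $C$ is the level-$\ell$ cell of a point $u$, the *reading* of $u$ at level $\ell$ is
$$\delta_\ell(u)=2ds_\ell+\min_p\mathrm{near}_C(p).$$

**Lemma 4** *Always $\mathrm{dist}(u,F)\le\delta_\ell(u)$. For $f\in F$,*
$$\delta_\ell(u)\le|u-f|+\kappa\big(s_\ell+\eta(\{u,f\})\big),$$
*provided the right-hand side is at most $2^{\ell+2}$.*

**Proof:** By induction and the triangle inequality, every value stored at a portal $p$ is at least $\mathrm{dist}(p,F)$. This gives the first claim.

Next, if $f\in F$ lies in a cell $C$ of level $j$, then every portal $p$ of $C$ satisfies
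$$\mathrm{in}_C(p)\le|f-p|+(\beta+2)\eta_j .\tag{3}$$
The right-hand side is below $2^{j+2}$, so rounding to $\infty$ does not interfere. The claim is clear for leaves. Otherwise apply Fact 1 to $f$ and $p$ in the child containing $f$. By induction, the excess over $|f-p|$ is at most $(\beta+2)\eta_{j-1}+\beta\eta_{j-1}+\eta_j=(\beta+2)\eta_j$.

Let $C_j$ be the level-$j$ cell of $u$. If $f\in C_\ell$, then $\mathrm{near}_{C_\ell}\le\mathrm{in}_{C_\ell}$, and (3) gives $\delta_\ell(u)\le\kappa s_\ell$.

Otherwise $\eta(\{u,f\})=\eta_h$ for some $h\ge\ell$. The level-$h$ cell $C'$ of $f$ is a sibling of $C_h$, so $u^{(h)}$ is not interior to $B_{C'}$. Fact 1, applied to $f$ and $u^{(h)}$, together with (3) gives a portal $q$ of $C'$ with
$$\mathrm{in}_{C'}(q)+|q-u|\le|u-f|+(2\beta+4)\eta_h .$$
Put $p_{h+1}=q$. For $j=h,\dots,\ell$, let $p_j$ be the portal of $C_j$ that Fact 1 provides for $u$ and $p_{j+1}$. By (2), the quantity $\mathrm{near}_{C_j}(p_j)+|p_j-u|$ exceeds its predecessor by at most $(\beta+1)\eta_j$; the predecessor for $j=h$ is the left-hand side above. All these quantities are therefore at most $|u-f|+(4\beta+6)\eta_h$. By the proviso, none of the values is rounded to $\infty$. Adding $2ds_\ell$ completes the proof. □

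We can now define the estimate of the cost. For $v\in N$ and $0\le j<J$, consider the unshifted grid of half-open cubes of side $2^{j+1}$. Let $S(v,j)$ consist of the points of $N$ in the cube containing $v$ and its $3^d-1$ neighbors. This set contains every point of $N$ within distance $2^{j+1}$ of $v$, and has diameter at most $6\sqrt d\,2^j$. Put
$$\xi(v,j)=\min\Big\{1,\ \kappa\,\frac{s_j+\eta(S(v,j))}{2^j}\Big\}.$$
The pair $(v,j)$ is *good* if $\xi(v,j)\le1/2$, and *bad* otherwise. This does not depend on $F$. By Lemma 3,
$$\mathbb E[\xi(v,j)]=O(\log m/m).\tag{4}$$

Fix an objective $a$ and write $w=w_a$, $z=z_a$. The $j$-th *band* is the function
$$b_j(y)=\min\{\max\{y,2^j\},2^{j+1}\}^z-2^{jz}.$$
It is nondecreasing, vanishes on $[0,2^j]$, and has Lipschitz constant $z2^{(j+1)(z-1)}$. By telescoping,
$$\mathrm{dist}(v,F)^z=[v\notin F]+\sum_{j=0}^{J-1}b_j(\mathrm{dist}(v,F)).\tag{5}$$
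Let $i(j)$ be the largest integer $i\equiv a\pmod t$ with $\rho_i\le2^j/(16\kappa)$. It is a scale by the choice of $i_0$. The *proxy* of $(v,j)$ is the hub $c_{i(j)}(v)$, which is within distance $2^{j-1}$ of $v$.

For a good pair define
$$\varphi(v,j)=b_j(\delta_j(v)),\qquad \psi(v,j)=z2^{(j+1)z}\,\xi(v,j)\,[\delta_j(v)>2^j].$$
For a bad pair with proxy $c$ define
$$\varphi(v,j)=\psi(v,j)=b_j(\infty)\,[\delta_j(c)>2^{j-1}].$$
The *modified cost* and the *error bound* of $F$ are
$$\Phi_a(F)=\sum_vw(v)\Big([v\notin F]+\sum_j\varphi(v,j)\Big),\qquad \Psi_a(F)=\sum_vw(v)\sum_j\psi(v,j).$$

**Theorem 1 (Structure Theorem)** *For every objective $a$, every facility set $F$ and every outcome of the random choices,*
$$\Phi_a(F)-\Psi_a(F)\le\mathrm{cost}_a(F)\le\Phi_a(F).$$
*Moreover, for every fixed $F$, $\ \mathbb E[\Psi_a(F)]=O(\log m/m)\cdot\mathrm{cost}_a(F)$.*

**Proof:** Fix a pair $(v,j)$ with proxy $c$. Write $D=\mathrm{dist}(v,F)$ and $\rho=\rho_{i(j)}$, and put
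$$\chi(v,j)=[D>2^{j-1}]+[\mathrm{dist}(c,F)>\tfrac23\rho].$$
The hubs are deterministic, so $\chi$ does not depend on the random choices. We claim that
$$\varphi(v,j)-\psi(v,j)\le b_j(D)\le\varphi(v,j),\tag{6}$$
$$\psi(v,j)\le2z\,2^{(j+1)z}\,\xi(v,j)\,\chi(v,j).\tag{7}$$

CASE A. *The pair is good.* Lemma 4 gives $D\le\delta_j(v)$, hence the upper bound in (6). If $D>2^{j+1}$, then $b_j(D)=\varphi(v,j)$ and $\chi(v,j)\ge1$, so both claims hold.

Otherwise the facility nearest to $v$ lies in $S(v,j)$. Since $D+\xi(v,j)2^j\le2^{j+2}$, Lemma 4 gives
$$\delta_j(v)\le D+\xi(v,j)\,2^j .$$
If $\delta_j(v)\le2^j$, then $\varphi(v,j)$, $\psi(v,j)$ and $b_j(D)$ all vanish. If $\delta_j(v)>2^j$, the Lipschitz bound on $b_j$ gives the lower bound in (6), and $D>2^{j-1}$ gives (7).

CASE B. *The pair is bad.* The lower bound in (6) is trivial. The upper bound needs proof only when $\delta_j(c)\le2^{j-1}$. In that case $D\le|v-c|+\delta_j(c)\le2^j$, so $b_j(D)=0$.

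Since $\xi(v,j)>1/2$, inequality (7) holds whenever $\chi(v,j)\ge1$. Suppose that $\chi(v,j)=0$, so that some $f\in F$ has $|f-c|\le\frac23\rho$. By Lemma 2(b), $f^{(\ell)}=c^{(\ell)}$ at every level with $\eta_\ell\ge3\rho$. Hence $\eta(\{c,f\})<3\rho$, and Lemma 4 gives
$$\delta_j(c)\le\rho+\kappa(s_j+3\rho)\le4\kappa\rho+\kappa2^j/m\le2^{j-1}.$$
Thus $\psi(v,j)=0$, which proves (7).

Summing (6) and using (5) proves the first statement. For the second, put $\theta=1/(48\kappa\cdot8^t)$, so that $\frac13\rho_{i(j)}>\theta2^j$. By Lemma 1,
$$\sum_{v,j}w(v)2^{jz}\chi(v,j)\le(1+\gamma)\sum_vw(v)\sum_j2^{jz}\,[\mathrm{dist}(v,F)>\theta2^j]\le\frac{2(1+\gamma)}{\theta^z}\,\mathrm{cost}_a(F).\tag{8}$$
Take expectations in (7), and apply (4) and (8). □

## 4 Strengthening the Structure Theorem

Theorem 1 bounds the error for one facility set at a time, and there are exponentially many sets. No union bound over them is needed, however. The randomness enters (7) only through the $nJ$ numbers $\xi(v,j)$, and these can be inspected directly.

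**Theorem 2 (Simultaneous Structure Theorem)** *For a suitable $m=O(\log(1/\varepsilon)/\varepsilon)$, one can construct $T=O(mL)$ dissections, in expected time $n(mL)^{O(1)}$, with the following property. For every facility set $F$, at least one of the dissections satisfies $\Psi_a(F)\le\varepsilon\,\mathrm{cost}_a(F)$ for all $a=1,\dots,t$.*

**Proof:** Let $\mu=\Theta(\log m/m)$ be an upper bound on the expectations in (4). Draw $T=\lceil3\ln(2nJ)/\mu\rceil$ independent dissections. Since $0\le\xi\le1$, the Chernoff bound shows that the average of $\xi(v,j)$ over them exceeds $2\mu$ with probability at most $e^{-\mu T/3}\le1/(2nJ)$. Check all pairs, and start again if some average exceeds $2\mu$. The expected number of attempts is at most two.

Once the check succeeds, (7) and (8) show that the average of $\Psi_a(F)$ is $O(\mu)\,\mathrm{cost}_a(F)$ for all $F$ and $a$. Choose $m$ so that this is at most $(\varepsilon/t)\,\mathrm{cost}_a(F)$. If $\mathrm{cost}_a(F)=0$, then $\Psi_a(F)=0$ in every dissection. The sum of $\Psi_a(F)/\mathrm{cost}_a(F)$ over the other objectives has average at most $\varepsilon$, so it is at most $\varepsilon$ in some dissection.

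It remains to bound the time. At each scale, the hubs and the map $\pi_i$ are found in time $O(n\log n)$ by sorting the tiles and looking up $O(1)$ nearby tiles per point. The cells are obtained by sorting at each level. For each $j$, compute the lowest common ancestor of the points in every nonempty cube of the unshifted grid. Combining at most $3^d$ of these ancestors gives $\eta(S(v,j))$. □

## 5 The dynamic program

We run the same dynamic program on each dissection of Theorem 2. As in Section 5.3 of [13], the table is indexed by rounded costs and stores numbers of facilities. Here every facility set corresponds to exactly one computation of the program, and the error bound is part of the index.

### 5.1 The table definition

Consider a cell of level $\ell$, and write $(4m^2+1)\eta_\ell$ in place of $\infty$. Call a vector on its portals *admissible* if its entries are multiples of $\eta_\ell$ in $[0,(4m^2+1)\eta_\ell]$, and entries at portals $\eta_\ell$ apart differ by at most $\eta_\ell$. A vector defined at a leaf, or by (1) or (2), is identically $\infty$ or is the rounding of a 1-Lipschitz function. It is therefore admissible. Since $d\ge2$, the portals are connected by steps of length $\eta_\ell$, so there are $2^{O(m^{d-1})}$ admissible vectors.

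Charge the terms of a good pair $(v,j)$ to the level-$j$ cell of $v$, and those of a bad pair to the level-$j$ cell of its proxy. Charge $w_a(v)[v\notin F]$ to the leaf $\{v\}$. The vector $(\Phi_a(F),\Psi_a(F))_{a\le t}$ is then a sum of *charges* $g_C\in\mathbb R^{2t}$, where $g_C$ depends only on the state of $C$.

Every nonzero coordinate of a charge is at least $m^{-2}$. Indeed, weights are integers, $\xi\ge1/m$, and both $2^j$ and the finite readings at level $j$ are multiples of $\eta_j\ge m^{-2}$. The total charge is at most $(nW\Delta)^{O(1)}$.

Put $\lambda=1+\varepsilon/(2H+4)$. Let $\mathrm{up}(\cdot)$ round each nonzero coordinate up to an integer power of $\lambda$. The *label* of a node $C$ is
$$y_C=\mathrm{up}\Big(g_C+\sum_{C'\text{ child of }C}y_{C'}\Big).\tag{9}$$
There are $(L/\varepsilon)^{O(1)}$ possible labels. Write the label of the root as $(\hat\Phi_a,\hat\Psi_a)_{a\le t}$, and call it *trusted* if $\hat\Psi_a\le2\varepsilon\hat\Phi_a$ for every $a$.

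**Lemma 5** *Every facility set has a trusted root label in at least one of the $T$ dissections. If a facility set $G$ has a trusted root label in some dissection, then this label satisfies*
$$(1-3\varepsilon)\hat\Phi_a\le\mathrm{cost}_a(G)\le\hat\Phi_a\qquad(a=1,\dots,t).$$

**Proof:** Each charge undergoes at most $H+2$ roundings, and $\lambda^{H+2}\le1+\varepsilon$. Hence $\Phi_a\le\hat\Phi_a\le(1+\varepsilon)\Phi_a$, and likewise for $\Psi_a$. In the dissection provided by Theorem 2 we have $\Psi_a\le\varepsilon\Phi_a$, so the label is trusted. Conversely, for a trusted label Theorem 1 gives
$$\hat\Phi_a\ge\mathrm{cost}_a(G)\ge\Phi_a-\Psi_a\ge\frac{\hat\Phi_a}{1+\varepsilon}-2\varepsilon\hat\Phi_a\ge(1-3\varepsilon)\hat\Phi_a .\qquad\square$$

An *entry* is a tuple $(C,\iota,\nu,y)$ consisting of a node, two admissible vectors on its portals, and a label. Let $G\subseteq V\cap C$, possibly empty. The set $G$ determines the in-vectors of $C$ and its descendants. If we declare $\mathrm{near}_C=\nu$, then (2) determines the near-vectors below $C$, and (9) determines the labels. We say that $G$ *realizes* the entry if this yields $\mathrm{in}_C=\iota$ and $y_C=y$. At the root we also require $G\ne\emptyset$. The table stores the least size of a set realizing each entry, or $\infty$ if there is none.

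### 5.2 Computing the table entries

At a leaf there are at most two sets to try. For an entry of an internal node $C$, a *combination* is a choice of one entry per child such that (1) and (9) hold at $C$, and (2) holds at every child. At the root we also require some child to have a finite in-vector. By (3), this expresses that the facility set is nonempty.

**Lemma 6** *A set $G$ realizes an entry of an internal node if and only if the entry has a combination whose members are realized by the intersections of $G$ with the children. This combination is unique.*

**Proof:** The intersections determine the in-vectors of the children. These and $\nu$ determine the near-vectors of the children by (2), and then their labels. So at most one choice of entries is realized by the intersections and satisfies (2), namely the one that arises in the definition of realization. It satisfies (1) and (9) exactly when $\mathrm{in}_C=\iota$ and $y_C=y$. □

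Thus the value of an entry is the minimum, over its combinations, of the sum of their values. We now state the main result.

**Theorem 3** *Fix $d\ge2$, $t$ and $z_1,\dots,z_t$. Given an instance as in Section 2, a Las Vegas algorithm computes in expected time $K_\varepsilon\,nL^{O(1)}$ a list of $O((L/\varepsilon)^t)$ facility sets, together with their costs up to a factor $1+\varepsilon$. For every facility set $F$, some listed set $G$ satisfies $|G|\le|F|$ and*
$$\frac{\mathrm{cost}_a(F)}{1+\varepsilon}\le\mathrm{cost}_a(G)\le(1+\varepsilon)\,\mathrm{cost}_a(F)\qquad(a=1,\dots,t).$$

**Proof:** A dissection has $O(nH)$ nodes, each with $2^{O(m^{d-1})}(L/\varepsilon)^{O(1)}$ entries and at most $4^d$ children. A reading takes $O(m^2)$ values, so all charges can be tabulated in time $O(m^2nJ)$. Enumerating all combinations in all $T$ dissections therefore takes time $K_\varepsilon\,nL^{O(1)}$.

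Collect the realized root entries with trusted labels from all dissections. Group them by the vector $(\lceil\log_{1+\varepsilon}\hat\Phi_a\rceil)_{a\le t}$, with a special symbol for $\hat\Phi_a=0$. Nonzero costs lie between 1 and $(nW\Delta)^{O(1)}$, so by Lemma 5 there are $O((L/\varepsilon)^t)$ groups. In each group take an entry of least value, recover a smallest realizing set by backtracking, and list it with the estimates $\hat\Phi_a$.

By Lemma 5, a given $F$ realizes an entry in some group. The set listed for that group is no larger than $F$, and by the same lemma its costs agree with those of $F$ within $1+O(\varepsilon)$. □

### 5.3 The distortion of a coreset

Let $P,Q\subseteq\{0,\dots,\Delta\}^d$ be nonempty, with positive integer weights $w_P,w_Q\le W$, and let $n=|P|+|Q|$. Both costs use the same exponent $z$. Centers may now lie anywhere in $\mathbb R^d$.

**Theorem 4** *Fix $d\ge2$ and $z$. In expected time $K_\varepsilon\,nL^{O(1)}$, a Las Vegas algorithm computes for all $k\ge1$ simultaneously a value $\tilde R_k\in(0,\infty]$ and a set $F_k\subset\mathbb R^d$ of at most $k$ centers such that*
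$$\tilde R_k\le\frac{\mathrm{cost}_P(F_k)}{\mathrm{cost}_Q(F_k)}\le R_k(P,Q)\le(1+\varepsilon)\tilde R_k .$$
*The sets $F_k$ are given as pointers into a list of $O((L/\varepsilon+\varepsilon^{-1}\log(1/\varepsilon))^2)$ sets. Two runs determine the distortion within a factor $1+\varepsilon$.*

**Proof:** The case $k\ge|Q|$ can be solved exactly. If $P\not\subseteq Q$, then $F=Q$ shows that $R_k=\infty$. If $P\subseteq Q$, then $R_k=\max_{x\in P}w_P(x)/w_Q(x)$. This is clearly an upper bound, and it is attained by taking $Q$ and displacing a maximizing point by distance $1/2$.

Now let $k<|Q|$, and put $U=P\cup Q$ and $M=nW$. The open balls of radius $1/2$ around the points of $Q$ are disjoint, so $\mathrm{cost}_Q(F)\ge2^{-z}$ whenever $|F|\le k$. Sending a single center to infinity shows that $R_k\ge w_P(P)/w_Q(Q)\ge1/M$. We reduce to finitely many candidates in two steps.

*Distant centers.* Put $\Lambda=\sqrt d\,\Delta/\varepsilon$. If $F$ has a center within distance $\Lambda$ of $U$, then centers farther than $2\Lambda$ from $U$ serve no point and can be deleted. Otherwise the distances $\mathrm{dist}(u,F)$, $u\in U$, agree within a factor $1+\varepsilon$. The ratio of the two costs is then within a factor $(1+\varepsilon)^z$ of $w_P(P)/w_Q(Q)$. The same is true for a single center at distance $2\Lambda$ from $U$. Confining the centers to distance at most $2\Lambda$ from $U$ thus loses a factor of at most $(1+\varepsilon)^{2z}$.

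*Rounding.* Let $\zeta$ and $\omega$ be the largest powers of two not exceeding $1/M^2$ and $\varepsilon/\sqrt d$, respectively. For each $u\in U$ and each power of two $r\in[\zeta,4\Lambda]$, include in $V$ the points of $\omega r\mathbb Z^d$ within distance $2r$ of $u$. Then $|V|=O(n\varepsilon^{-d}\log(\Lambda/\zeta))$.

Given a center $f$, take the least such $r$ with $r\ge\mathrm{dist}(f,U)$, and round $f$ to the nearest point $f'$ of $\omega r\mathbb Z^d$. Then $f'\in V$ and $|f-f'|\le\varepsilon\max\{\mathrm{dist}(f,U),\zeta\}$. The rounded set $F'$ therefore satisfies
$$|\mathrm{dist}(u,F')-\mathrm{dist}(u,F)|\le\varepsilon(\mathrm{dist}(u,F)+\zeta)\qquad(u\in U).$$
Each of the two costs changes by $O(\varepsilon)(\mathrm{cost}(F)+M\zeta)$. We need only consider sets $F$ whose ratio is at least $1/(2M)$. For these, both costs are at least $2^{-z}/(2M)$, while $M\zeta\le1/M$. Rounding thus changes their ratio by a factor $1\pm O(\varepsilon)$.

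After scaling by $1/(\omega\zeta)$ and translating, $U\cup V$ lies on an integer grid of side $(nW\Delta/\varepsilon)^{O(1)}$. Apply Theorem 3 with $t=2$. For each $k<|Q|$, let $F_k$ have the largest estimated ratio among the listed sets of size at most $k$. Its true ratio is at least $(1-O(\varepsilon))R_k$. Let $\tilde R_k$ be its estimated ratio divided by $(1+\varepsilon)^2$. □

The witnesses $F_k$ can also be used to repair a coreset.

**Theorem 5** *Fix $d\ge2$ and $z$. Let $P$ be as above, and let a nonempty subset $Q\subseteq P$, an integer $k\ge1$ and $\Gamma\in[1,2]$ be given. In expected time $K_\varepsilon(nL)^{O(1)}$ one can either find weights on $Q$ with distortion at most $(1+\varepsilon)\Gamma$, or correctly report that no nonnegative real weights on $Q$ have distortion at most $\Gamma$.*

**Proof:** Assume that $1/\varepsilon$ is an integer, and put $\Gamma'=(1+2\varepsilon)\Gamma$ and $M=nW$. Let $\mathcal X$ be the convex set of vectors $x\in[\varepsilon,3M]^Q$ satisfying
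$$\frac{\mathrm{cost}_P(F)}{\Gamma'}\le\sum_{u\in Q}x_u\,\mathrm{dist}(u,F)^z\le\Gamma'\,\mathrm{cost}_P(F)\qquad(1\le|F|\le k).\tag{10}$$
Suppose $x^*\ge0$ has distortion at most $\Gamma$. A distant center shows that its total weight is at most $2M$. Adding between $\varepsilon$ and $2\varepsilon$ to each coordinate raises every cost by at most $2\varepsilon\,\mathrm{cost}_P(F)$, because $Q\subseteq P$ and $w_P\ge1$. Hence $\mathcal X$ contains a cube of side $\varepsilon$.

Run the ellipsoid method [8]. If the current center $x$ is outside $[\varepsilon,3M]^Q$, cut along a violated bound. Otherwise round its coordinates up to multiples of $\varepsilon^2$, obtaining $\tilde x$ with $x\le\tilde x\le(1+\varepsilon)x$. Multiply all weights by $\varepsilon^{-2}$ and apply Theorem 4 to $P$ and $(Q,\tilde x)$ in both directions.

If $x$ violates (10) for one of the two witnesses, cut along that inequality. If it does not, then $\tilde x$ has distortion at most $(1+\varepsilon)^2\Gamma'$, and we output it. After $O(n^2\log(nM/\varepsilon))$ cuts the remaining volume is below $\varepsilon^{|Q|}$, which shows that $x^*$ does not exist. □

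### 5.4 Counting and sampling

We return to the instances of Section 2. Given $k\ge1$ and intervals $[A_a,B_a]\subset[0,\infty)$, let $\mathcal F$ be the family of $k$-subsets of $V$ with $\mathrm{cost}_a\in[A_a,B_a]$ for all $a$. Define $\mathcal F^\varepsilon$ in the same way from the intervals $[A_a/(1+\varepsilon),(1+\varepsilon)B_a]$. Some slack is to be expected, since deciding whether $\mathcal F$ is empty includes the $k$-median problem in the plane, which is NP-hard [15].

**Theorem 6** *Fix $d\ge2$, $t$ and $z_1,\dots,z_t$. In expected time $K_\varepsilon(nL)^{O(1)}$ one can construct a description of a family $\mathcal S$ with $\mathcal F\subseteq\mathcal S\subseteq\mathcal F^\varepsilon$, and decide whether it is empty. If it is not, then within the same bound one can draw an exactly uniform member of $\mathcal S$, and estimate $|\mathcal S|$ within a factor $1+\varepsilon$ with probability at least $3/4$.*

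**Proof:** For $h=1,\dots,T$, let $\mathcal S_h$ consist of the $k$-sets whose root label in dissection $h$ is trusted and satisfies $A_a\le\hat\Phi_a\le B_a/(1-3\varepsilon)$ for all $a$. Put $\mathcal S=\bigcup_h\mathcal S_h$. Lemma 5 gives $\mathcal F\subseteq\mathcal S\subseteq\mathcal F^{O(\varepsilon)}$.

Add the size of the set to the index of the table, and store the number of realizing sets. By Lemma 6, these numbers are obtained exactly by summing products over combinations. We thus know each $|\mathcal S_h|$. We can sample uniformly from $\mathcal S_h$ by descending the tree and choosing each combination in proportion to its count. Membership in $\mathcal S_h$ is tested by evaluating (1), (2) and (9).

Now use the method of Karp, Luby and Madras [12]. Pick $h$ with probability proportional to $|\mathcal S_h|$, draw $F$ uniformly from $\mathcal S_h$, and accept if $h$ is the least index with $F\in\mathcal S_h$. An accepted set is uniform in $\mathcal S$. The acceptance probability is $|\mathcal S|/\sum_h|\mathcal S_h|\ge1/T$, so $O(T/\varepsilon^2)$ trials estimate it, and hence $|\mathcal S|$, as required. □
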